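\documentclass[draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\newcommand{\pp}{\mathsf{p}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Multiuser Detection when an Adversary Chooses the Active Users: A Large-System Minimax Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-system analyses of CDMA with an unknown number of users let the users become active independently of their signatures. We ask what is lost if the active set is instead chosen by an adversary who has seen the signatures. We consider i.i.d.\ Gaussian or binary spreading, equal powers, fixed load and signal-to-noise ratio (SNR), and uniformly random BPSK data that the adversary does not see. In mean-square error, nothing is lost. With probability tending to one over the signatures, there is a single detector whose error on every activity pattern is at most the replica value for that pattern's activity rate, up to arbitrarily small margins in the error and in the parameters. The detector is not told how many users are active, and is not claimed to be efficient. Whenever the free energy has a unique minimizer, the minimax error converges to the replica value, even if the fixed-point equation has several solutions. The randomness of the data cannot be dropped. In the limit of large load, an adversary who chooses the activity does not raise the SNR needed for a small error, whereas one who also chooses the data raises it by at least $10\log_{10}e\approx4.34$~dB.
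\end{abstract}

\section{Introduction}

In a multiple-access system with fixed signatures, the same spreading matrix must serve whichever users happen to be active. The receiver then has to find their identities together with their data~\cite{BL}. Tauste Campo, Guill\'en i F\`abregas and Biglieri~\cite{TGB} studied this problem for large randomly spread Code Division Multiple Access (CDMA), using the replica formula of~\cite{Tan,GV}. They let each of $K$ users be active independently with probability $\alpha$. They regard this as a worst case, because the receiver learns nothing from the past.

That argument does not cover activity which depends on the signatures. Such dependence arises when users retransmit after a detection error, when a scheduler knows the spreading matrix, or when users collude. Among $2^K$ activity patterns, some are very atypical. For example, one may look for a set of silent users whose signatures nearly cancel under a suitable choice of signs. Adding that signed pattern to the transmitted vector gives a competing explanation of the received signal, whatever the data are. We therefore ask whether independent activity is still the worst case when the active set may be chosen after seeing the signatures.

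We show that it is, for the mean-square error in the large-system limit, provided that the data are uniformly random. For i.i.d.\ Gaussian or binary spreading with equal powers, one detector attains the replica value on all patterns at once, up to arbitrarily small margins. This holds at every fixed load and signal-to-noise ratio (SNR). We also show that the corresponding statement is false if the adversary controls the data.

The replica formula has been proved in~\cite{RP,BMDK} under conditions on the fixed points, and in~\cite{BKMMZ} without them. These theorems require a signal that is independent of the matrix. Analyses of random access with an unknown number of users make the same assumption~\cite{Ngo,Liu}. Compressed sensing offers guarantees for all supports and all signs~\cite{CT}, but they do not reach the average-case constants. For $\ell_1$ minimization the gap is that between the strong and weak thresholds~\cite{Don}. The closest work that we know is that of Dudeja, Sen and Lu~\cite{DSL}. They show that random signs alone make a large class of deterministic matrices behave like random ones, for an independent i.i.d.\ signal and for convex estimators and first-order methods. Our question concerns the optimal detector. It includes the loads at which message passing stops at a bad solution of the fixed-point equation while the optimal detector attains the good one.

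The proof starts from the fact that an activity pattern carries at most $K\ln2$ nats about the signatures, hence a bounded amount per chip. This lets the adversary distort a row of the spreading matrix in a few directions. The main step shows that the conditional-mean estimate, after a small perturbation, is almost orthogonal to every direction chosen before the data are drawn. A distorted chip is then at least as useful as a fresh one. Several ingredients are borrowed: bounding selection effects by mutual information~\cite{RZ}, a weak Gaussian side channel~\cite{KM}, adding one chip at a time~\cite{RP}, Lindeberg replacement~\cite{KMo}, and the Gaussianity of typical projections~\cite{DF}.

Section~\ref{sec:model} sets up the problem and recalls the replica formula. Section~\ref{sec:main} gives the worst-case results. Section~\ref{sec:load} turns to high SNR and to adversarial data, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

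\section{System Model}\label{sec:model}

With $K$ potential users, spreading length $N$ and SNR $\gamma>0$, the received vector is
\begin{equation}\label{eq:model}
y=\sqrt\gamma\,Sb+z,\qquad b_k=a_k\sigma_k .
\end{equation}
The entries of $S\in\mathbb R^{N\times K}$ are i.i.d., either $\mathcal N(0,1/N)$ or uniform on $\{\pm1/\sqrt N\}$. The \emph{activity pattern} is $a\in\{0,1\}^K$, and $|a|$ is the number of active users. The data vector $\sigma$ is uniform on $\{\pm1\}^K$ and the noise $z$ is standard Gaussian. They are independent of each other and of $(a,S)$. Limits are taken as $K\to\infty$ with $K/N\to\beta\in(0,\infty)$ and $\gamma$ fixed. Information is measured in nats.

A \emph{detector} is a function $d(y,S)\in[-1,1]^K$. Its error on the pattern $a$ is
\begin{equation}
R(d,S,a)\triangleq\frac1K\,\EE_{\sigma,z}\|b-d(y,S)\|^2 .
\end{equation}
No average over $S$ or $a$ is taken here.

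\subsection{The free energy}

Let $\mathcal I(q,\alpha)$ and $\MMSE(q,\alpha)$ be the mutual information and the minimum mean-square error of a scalar Gaussian channel with gain $\sqrt q$ and unit noise variance, whose input takes the values $-1,0,1$ with probabilities $\alpha/2,1-\alpha,\alpha/2$. The free energy is
\begin{equation}
\F(\eta)\triangleq\mathcal I(\eta\gamma,\alpha)+\frac{\eta-1-\ln\eta}{2\beta},\qquad 0<\eta\le1 .
\end{equation}
Its minimizers solve the fixed-point equation for the multiuser efficiency,
\begin{equation}\label{eq:fp}
\eta^{-1}=1+\beta\gamma\,\MMSE(\eta\gamma,\alpha).
\end{equation}
With $\eta$ the smallest minimizer, define the \emph{replica value}
\[
M(\alpha,\beta,\gamma)\triangleq\MMSE(\eta\gamma,\alpha).
\]
Limits of minimizers are minimizers, so $M$ is upper semicontinuous. It jumps at a phase transition. To allow for this, let $M_\epsilon(\alpha)$ be the supremum of $M$ over the parameter triples that are within $\epsilon$ of $(\alpha,\beta,\gamma)$ in each coordinate. Then $M_\epsilon(\alpha)\downarrow M(\alpha,\beta,\gamma)$ as $\epsilon\downarrow0$.

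\subsection{The replica formula for independent activity}

\begin{thm}[{\cite[Secs.~2.2--2.3]{BKMMZ}}]\label{thm:known}
Let the $a_k$ be i.i.d.\ Bernoulli$(\alpha)$ and independent of $S$. If $\F$ has a unique minimizer, then
\[
\frac1K\,\EE\big\|b-\EE[b\mid y,S]\big\|^2\to M(\alpha,\beta,\gamma).
\]
For fixed $\alpha$ and fixed $\beta\gamma$, the minimizer is unique for almost every $\beta$.
\end{thm}

Discarding chips or adding noise cannot reduce the error. By upper semicontinuity, the upper limit of the left-hand side is therefore at most $M(\alpha,\beta,\gamma)$ for all parameter values, and also when the SNR merely tends to $\gamma$.

\section{Large-System Performance under Worst-Case Activity}\label{sec:main}

We first let the adversary use a randomized strategy that is known to the receiver.

\begin{thm}\label{thm:bayes}
Fix $\beta,\gamma,\epsilon>0$. For each $K$, let the conditional law of $a$ given $S$ in~\eqref{eq:model} be arbitrary. Then
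\begin{equation}\label{eq:bayes}
\frac1K\,\EE\big\|b-\EE[b\mid y,S]\big\|^2\le\EE\big[M_\epsilon(|a|/K)\,\mathbf 1\{a\ne0\}\big]+o(1).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:bayes}, which uses Appendices~\ref{app:diffuse} and~\ref{app:chip}.
\end{IEEEproof}

Because the strategy is arbitrary, the receiver does not need to know it. This gives our main result.

\begin{thm}\label{thm:main}
Fix $\beta,\gamma,\epsilon>0$. In the model~\eqref{eq:model} there are detectors $d_K$ such that, with probability tending to one over $S$,
\begin{equation}
R(d_K,S,a)\le M_\epsilon(|a|/K)+\epsilon\qquad\text{for every }a\in\{0,1\}^K .
\end{equation}
\end{thm}
\begin{IEEEproof}
There are finitely many patterns and $R$ is convex in $d$. The minimax theorem gives
\[
\mathcal V(S)\triangleq\inf_d\max_a\big[R(d,S,a)-M_\epsilon(|a|/K)\big]
=\max_\pi\inf_d\sum_a\pi(a)\big[R(d,S,a)-M_\epsilon(|a|/K)\big],
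\]
where $\pi$ ranges over laws on patterns. The errors are continuous in $S$, uniformly in $d$, so maximizing laws and nearly optimal detectors can be chosen measurably.

Draw $a$ from a maximizing law when $\mathcal V(S)>\epsilon/2$, and put $a=0$ otherwise. The left-hand side of~\eqref{eq:bayes} then exceeds the expectation on its right by at least $\frac\epsilon2\Pr\{\mathcal V(S)>\epsilon/2\}$. Hence this probability tends to zero.
\end{IEEEproof}

Let $\mathcal P_\alpha$ be the set of patterns with $\big||a|-\alpha K\big|\le K^{2/3}$.

\begin{cor}\label{cor:minimax}
If $\F$ has a unique minimizer at $(\alpha,\beta,\gamma)$, then
\[
\inf_d\max_{a\in\mathcal P_\alpha}R(d,S,a)\to M(\alpha,\beta,\gamma)\quad\text{in probability.}
\]
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:main}, for every $\epsilon>0$ the left-hand side is at most $M_{2\epsilon}(\alpha)+\epsilon$ with probability tending to one. An i.i.d.\ pattern lies in $\mathcal P_\alpha$ with probability tending to one, so by Theorem~\ref{thm:known} the mean of the left-hand side is at least $M-o(1)$. Since it is bounded, the two statements give the claim.
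\end{IEEEproof}

Thus the equation~\eqref{eq:fp} studied in~\cite{TGB} also describes the worst activity pattern. The detector of Theorem~\ref{thm:main} needs no activity model, not even a rate. In a sequence of symbol intervals, its guarantee holds if the current pattern depends in any way on $S$ and on past data, noise and decisions. Rounding its output to $\{-1,0,1\}$ gives an average symbol error probability of at most $4R(d_K,S,a)$.

\section{Maximum System Load and the Role of the Data}\label{sec:load}

We now compare two adversaries at high SNR. The first chooses the pattern, and the second chooses the data as well:
\begin{align*}
R_{\rm act}&\triangleq\EE_S\inf_d\max_{a\in\mathcal P_\alpha}R(d,S,a),\\
R_{\rm dat}&\triangleq\EE_S\inf_d\max_{a\in\mathcal P_\alpha,\ \sigma}\frac1K\,\EE_z\|b-d(y,S)\|^2 .
\end{align*}
Let $h_2$ be the binary entropy function, so that $H_\alpha\triangleq h_2(\alpha)+\alpha\ln2$ is the entropy of a ternary symbol.

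\begin{thm}\label{thm:load}
Fix $\alpha\in(0,1]$ and $c>0$, and tie the SNR to the load by
\begin{equation}\label{eq:snr}
\gamma=c\,\frac{e^{2\beta H_\alpha}}{\alpha\beta}.
\end{equation}
For every sufficiently large $\beta$, the following hold as $K\to\infty$.
\begin{enumerate}
\item If $c>1$, then $\limsup R_{\rm act}\le e^{-\gamma/9}$.
\item If $c<1$, then $\liminf R_{\rm act}\ge\beta^{-2}$. The same lower bound holds for the optimal error under independent activity.
\item If $c<e$, then $\liminf R_{\rm dat}\ge\beta^{-2}$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:load}.
\end{IEEEproof}

The curve $c=1$ therefore gives the maximum load at high SNR, for independent and for adversarial activity alike. In particular this load grows like $\ln\gamma/(2H_\alpha)$. Control of the data moves the curve by at least a factor $e$ in SNR, which is $4.34$~dB. The adversary in the proof uses the signs to lower the received power, and gives up less entropy than the channel loses in capacity.

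These loads lie in the region of phase coexistence. Indeed, if $\gamma\ge1$ and $\beta\,\MMSE(1,\alpha)\ge1$, the intermediate value theorem gives a bad solution of~\eqref{eq:fp} with $\eta\gamma<1$. The first statement of the theorem says that the good solution can nevertheless be attained on every pattern in $\mathcal P_\alpha$.

\section{Conclusions}\label{sec:concl}

For i.i.d.\ Gaussian or binary spreading, equal powers and uniformly random BPSK data, independent activity is asymptotically least favourable in mean-square error, even among activity laws that depend on the signatures. The same is not true of the data. Our detector comes from the minimax theorem, and we have not shown that the detector designed for independent activity has the same guarantee. The exact worst-case symbol error probability and the exact cost of adversarial data also remain open.

\appendices

\section{The Conditional Mean Has No Preferred Direction}\label{app:diffuse}

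In Appendices~\ref{app:diffuse}--\ref{app:bayes}, $C$ denotes constants that do not depend on $K$ or on the law of $a$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

An \emph{experiment} is a random pair $\theta=(a,A)$, where $A$ is a matrix with $K$ columns and $\EE\|A\|^2\le C$. We will take the rows of $A$ from $S$ and from an independent Gaussian matrix of the same size and variance, so the bound will hold. Let $\sigma$, $z$ and a standard Brownian motion $B$ in $\mathbb R^K$ be independent of each other and of $\theta$. Put $u_t=tb+B_t$. The observations without and with side information are
\[
\D_-=(A,\ \sqrt\gamma Ab+z),\qquad \D_t=\big(\D_-,\ |a|,\ (u_r)_{r\le t}\big).
\]
Let $\hat b_t$ and $\Sigma_t$ be the conditional mean and covariance of $b$ given $\D_t$. Put $V_t=\operatorname{tr}\Sigma_t/K$ and $m(t)=\EE V_t\in[0,1]$. It is known~\cite{PP} that
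\begin{equation}\label{eq:deriv}
m'(t)=-\EE\|\Sigma_t\|_F^2/K .
\end{equation}

Let $X$ be a further observation such that $(\theta,\sigma,z,X)$ is independent of $B$. Write $m^X(t)$ for the normalized error given $(\D_t,X)$. The I-MMSE relation~\cite{GSV} gives $I(\D_{t'};b\mid\D_t)=\frac K2\int_t^{t'}m$, and likewise when $X$ is known. Given $(\D_t,b)$, the increments of $u$ are independent of $X$. The chain rule therefore yields
\begin{equation}\label{eq:area}
\frac K2\int_t^{t'}\big(m(r)-m^X(r)\big)\,dr=I(\D_{t'};X\mid\D_t)\le I(b;X\mid\D_t).
\end{equation}

For a random vector $x$, define the seminorm
\[
\pp(x)\triangleq\frac1K\,\EE\max_{v\in[-1,1]^K}\EE\big[\,|v\cdot x|\ \big|\ \theta\,\big].
\]
We call $x$ \emph{diffuse} if $\pp(x)\to0$. The random signs give $\pp(b)\le K^{-1/2}$. The next lemma shows that $\hat b_t$ is also diffuse for most $t$. Put
\[
\Delta(t)\triangleq\pp(\hat b_t)+\EE\|\Sigma_t\|_F/K .
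\]

\begin{lem}\label{lem:diffuse}
Every experiment satisfies $\int_0^1\Delta(t)\,dt\le CK^{-1/12}$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:deriv} and the Cauchy--Schwarz inequality, the second term of $\Delta$ contributes at most $K^{-1/2}$. For the first, fix $t\in[0,1]$ and put
\[
h=K^{-1/6},\qquad\kappa=m(t)-m(t+h)+4h,\qquad\lambda=\sqrt\kappa .
\]
Since $\int_0^1\kappa\,dt\le5h$, it suffices to prove
\begin{equation}\label{eq:goal}
\pp(\hat b_t)\le5\sqrt\kappa+CK^{-1/12}.
\end{equation}
We may assume $\kappa\le1$. Let $v=v(\theta)$ attain the maximum in $\pp(\hat b_t)$.

\emph{Two weak observations.} With $\zeta$ an independent standard Gaussian vector, put
\[
x_\ell=h(b+\ell v)+\zeta,\qquad \hat b^{\ell}=\EE[b\mid\D_t,x_\ell],\qquad\ell\in\{0,\lambda\}.
\]
We have $I(b;x_\ell\mid\D_t)\le\frac{h^2}2\EE\|b+\ell v\|^2\le2h^2K$. Applying~\eqref{eq:area} on $[t,t+h]$ and using monotonicity, we get $m(t+h)-m^{x_\ell}(t)\le4h$. Hence
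\begin{equation}\label{eq:stable}
\EE\|\hat b^\ell-\hat b_t\|^2=K\big(m(t)-m^{x_\ell}(t)\big)\le\kappa K .
\end{equation}
Changing the sign of $(\sigma,z,B,\zeta)$ changes the signs of $\hat b_t$ and $\hat b^0$. Both vectors are therefore symmetric given $\theta$, and in particular $\EE[v\cdot\hat b_t]=0$.

\emph{An upper bound in mean.} Define the convex function
\[
\Lambda(x)=\ln\EE\big[\exp(h\,x\cdot b-h^2\|b\|^2/2)\mid\D_t\big],
\]
and put $G=\Lambda(x_\lambda)-\Lambda(x_0)$. The conditional density of $x_0$ given $\D_t$, relative to the standard Gaussian law, is $e^\Lambda$. Let $D_\ell$ be the mean relative entropy of the conditional law of $x_\ell$ from the standard Gaussian law. Then $\EE\Lambda(x_0)=D_0$, and Gibbs' inequality gives $\EE\Lambda(x_\lambda)\le D_\lambda$. By the I-MMSE relation,
\[
D_\ell=\frac12\int_0^{h^2}\EE\big\|\EE[\,b+\ell v\mid\D_t,\ \sqrt r(b+\ell v)+\zeta\,]\big\|^2dr ,
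\]
and the integrand is nondecreasing. Thus $D_0\ge\frac{h^2}2\EE\|\hat b_t\|^2$. Also, by~\eqref{eq:stable} and $\EE[v\cdot\hat b_t]=0$,
\[
\frac{2D_\lambda}{h^2}\le\EE\|\hat b^\lambda\|^2+2\lambda\,\EE[v\cdot\hat b^\lambda]+\lambda^2K\le\EE\|\hat b_t\|^2+4\kappa K .
\]
It follows that $\EE G\le2h^2\kappa K$.

\emph{Concentration given $\theta$.} Write $y=\sqrt\gamma Ab+z$. By Bayes' rule, $G=\ln Z(x_\lambda)-\ln Z(x_0)$, where
\[
Z(x)=\sum_{b'}\Pr\{b=b'\mid A,|a|\}\exp\Big(\sqrt\gamma\,y\cdot Ab'-\frac\gamma2\|Ab'\|^2+(u_t+hx)\cdot b'-\frac{t+h^2}2\|b'\|^2\Big).
\]
For fixed $\theta$, each exponent in $Z(x_\ell)$ is affine in $(\sigma,z,B_t,\zeta)$, with a gradient of norm at most $C(1+\|A\|^2)\sqrt K$. So $\ln Z(x_\ell)$ is convex in these variables and has that Lipschitz constant. The convex and Gaussian Poincar\'e inequalities~\cite[Ch.~3]{BLM} bound the variance of a convex Lipschitz function of independent signs and Gaussians of variance at most one by a constant times the squared Lipschitz constant. Therefore
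\[
\EE\big|G-\EE[G\mid\theta]\big|\le C\sqrt K .
\]

\emph{Conclusion.} Convexity of $\Lambda$ gives $G\ge h^2\lambda\,v\cdot\hat b^0$. The right-hand side is symmetric given $\theta$, so $\EE[G\mid\theta]\ge0$ and
\[
h^2\lambda\,\EE|v\cdot\hat b^0|\le2\,\EE\max(G,0)\le2\,\EE G+C\sqrt K\le4h^2\kappa K+C\sqrt K .
\]
Divide by $h^2\lambda K$, use $\lambda\ge2\sqrt h$, and replace $\hat b^0$ by $\hat b_t$ using~\eqref{eq:stable}. Since $h^{-5/2}K^{-1/2}=K^{-1/12}$, this proves~\eqref{eq:goal}.
\end{IEEEproof}

\section{The Information Carried by One Chip}\label{app:chip}

Consider a sequence of experiments indexed by $K$. All times may depend on $K$. A \emph{new chip} is a pair $(s,y_s)$ with $y_s=\sqrt\gamma\,s\cdot b+z_s$, where $z_s$ is an independent standard Gaussian variable. Marginally, the row $s$ has i.i.d.\ Gaussian or binary entries of variance $1/N$. It may depend on $\theta$, but $(\theta,s)$ is independent of $(\sigma,z,B)$. Throughout this appendix we assume
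\[
J\triangleq I(s;\theta)=O(1).
\]
The chip is \emph{fresh} if $J=0$.

Let $\Xi$ be any collection of variables that is conditionally independent of $s$ given $\theta$. Let $\tilde s$ be a copy of $s$ that is independent of everything else. The relative entropy of the law of $(\theta,\Xi,s)$ from that of $(\theta,\Xi,\tilde s)$ is $J$. If an event has probabilities $P$ and $\tilde P$ under these two laws, data processing gives
\begin{equation}\label{eq:transfer}
P\le\frac{J+\ln2}{\ln(1/\tilde P)} .
\end{equation}
Hence tightness and convergence in probability pass from $\tilde s$ to $s$.

\begin{lem}\label{lem:proj}
Let $\Xi=(x,x',\chi)$, where $x,x'$ are vectors with uniformly bounded entries and $\chi$ is a complex variable with $|\chi|\le1$. If $x$ is diffuse and $\EE|x\cdot x'|=o(K)$, then
\[
\EE\Big[\chi\,e^{is\cdot x'}\big(e^{is\cdot x}-e^{-\|x\|^2/2N}\big)\Big]\to0 .
\]
\end{lem}
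\begin{IEEEproof}
Let $F(\theta,s)$ be the average of the bracket over $\Xi$ given $\theta$, with $s$ held fixed. Since $|F|\le2$, it suffices by~\eqref{eq:transfer} to show that $\EE|F(\theta,\tilde s)|^2\to0$.

Expand the square using a copy $(x_\circ,x'_\circ,\chi_\circ)$ of $\Xi$ that is conditionally independent given $\theta$. Averaging over $\tilde s$ first gives two terms, with bounded coefficients, of the form
\[
\EE_{\tilde s}\big[e^{i\tilde s\cdot w}\big(e^{i\tilde s\cdot x}-e^{-\|x\|^2/2N}\big)\big],\qquad w\in\{x'-x'_\circ,\ x'-x'_\circ-x_\circ\}.
\]
For either chip law, $\EE_{\tilde s}e^{i\tilde s\cdot w}=e^{-\|w\|^2/2N}+O(1/N)$ uniformly over vectors with bounded entries. Each term thus has modulus at most $|x\cdot w|/N+O(1/N)$. Finally, $\EE|x\cdot w|\le\EE|x\cdot x'|+CK\pp(x)=o(K)$.
\end{IEEEproof}

We will also use the following bound. If $x$ has bounded entries and is conditionally independent of $b$ given $\D_t$, then
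\begin{equation}\label{eq:orth}
\EE\big((b-\hat b_t)\cdot x\big)^2=\EE[x^T\Sigma_tx]\le CK^2\Delta(t).
\end{equation}

The next lemma says that a new chip is asymptotically at least as informative as a fresh one. Put $\psi(V)=\frac12\ln(1+\beta\gamma V)$.

\begin{lem}\label{lem:chip}
If $t_1<t_2$ and $\Delta(t_1),\Delta(t_2)\to0$, then
\[
I(\D_{t_2};s,y_s\mid\D_{t_1})\ge\EE\psi(V_{t_1})-\EE\psi(V_{t_2})-o(1).
\]
For a fresh chip, the two sides differ by $o(1)$.
\end{lem}
\begin{IEEEproof}
Use the subscripts $1,2$ for $t_1,t_2$. Draw $\D_2^*$ from the law of $\D_2$ given $\D_1$, conditionally independently of everything else. Put $f=\hat b_2-\hat b_1$, and let $f^*,V_2^*$ be the corresponding functions of $\D_2^*$.

The vectors $b-\hat b_1$ and $f$ are diffuse. So is $f^*$, because given $(\D_1,\theta)$ it is centred with covariance at most $\Sigma_1$. Since $\|b\|^2=|a|$ is observed,
\[
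\|b-\hat b_j\|^2-KV_j=-2(b-\hat b_j)\cdot\hat b_j,\qquad j=1,2 .
\]
By~\eqref{eq:orth}, these quantities are $o(K)$ in probability, and so are $(b-\hat b_2)\cdot f$ and $(b-\hat b_1)\cdot f^*$. Up to errors $o(K)$ in probability, we deduce
\[
\|f\|^2=(b-\hat b_1)\cdot f=K(V_1-V_2),\qquad\|f^*\|^2=K(V_1-V_2^*).
\]

Pass to a subsequence on which $(V_1,V_2)$ converges in law to $(W_1,W_2)$. Define
\[
T=\big(V_1,\ V_2,\ \sqrt\gamma\,s\cdot f,\ y_s-\sqrt\gamma\,s\cdot\hat b_1\big),
\]
and define $T^*$ in the same way with $V_2^*,f^*$. Lemma~\ref{lem:proj} with $x'=0$ gives the limits of their characteristic functions. In both limits the first two coordinates have the law of $(W_1,W_2)$. Given these, the last two are centred and jointly Gaussian, with variances $\beta\gamma(W_1-W_2)$ and $1+\beta\gamma W_1$. Their covariance is $\beta\gamma(W_1-W_2)$ for $T$ and zero for $T^*$.

The relative entropy between the two limit laws is $\EE[\psi(W_1)-\psi(W_2)]$. By data processing, $I(\D_2;s,y_s\mid\D_1)$ is at least the relative entropy of the law of $T$ from that of $T^*$. Lower semicontinuity under weak convergence proves the inequality.

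For a fresh chip, the chain rule gives
\[
I(\D_2;s,y_s\mid\D_1)=I(b;s,y_s\mid\D_1)-I(b;s,y_s\mid\D_2).
\]
The first term is at most $\frac12\EE\ln(1+\gamma s^T\Sigma_1s)\le\EE\psi(V_1)+o(1)$, by the Gaussian entropy bound and Jensen's inequality. The argument above also applies to the pair of observations $\D_2$ and $(\D_2,b)$, since the latter has the diffuse conditional mean $b$ and zero covariance. It shows that the second term is at least $\EE\psi(V_2)-o(1)$.
\end{IEEEproof}

The last lemma will let us remove the side information. It assumes nothing about the posterior law given $\D_-$, which could contain several competing explanations of the received signal.

\begin{lem}\label{lem:remove}
If $\Delta(t)\to0$ and $I(\D_t;s,y_s\mid\D_-)\to0$, then $\EE\|\hat b_t-\EE[b\mid\D_-]\|^2=o(K)$.
\end{lem}
\begin{IEEEproof}
Draw $\hat b^*$ from the law of $\hat b_t$ given $\D_-$, conditionally independently of everything else. Put $x'=\hat b_t-\hat b^*$. The quantity to be bounded is $\frac12\EE\|x'\|^2$. Define
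\[
U=y_s-\sqrt\gamma\,s\cdot\hat b_t=\sqrt\gamma\,s\cdot(b-\hat b_t)+z_s,\qquad X=\sqrt\gamma\,s\cdot x' .
\]
The pair $(U,X)$ is tight by~\eqref{eq:transfer}. Every subsequential limit law has two symmetries.

First, $b-\hat b_t$ is diffuse, and it is nearly orthogonal to $x'$ by~\eqref{eq:orth}. Lemma~\ref{lem:proj} gives
\[
\EE e^{i\omega U+i\omega'X}=\EE\big[e^{-\omega^2(1+\gamma\|b-\hat b_t\|^2/N)/2}\,e^{i\omega'X}\big]+o(1).
\]
The main term is even in $\omega$, so the limit law is invariant under $(U,X)\mapsto(-U,X)$.

Second, apply Pinsker's inequality to the hypothesis on the information. The law of $(s,y_s,\hat b_t,\hat b^*)$ is within $o(1)$, in total variation, of a law in which the last two entries are exchangeable. So the limit law is invariant under $(U,X)\mapsto(U+X,-X)$.

Applying the composition of these two maps twice gives $(U,X)\mapsto(U+2X,X)$. A probability law that is invariant under this map has $X=0$ almost surely. Hence $s\cdot x'\to0$ in probability, and there are $\delta_K\to0$ with $\Pr\{|s\cdot x'|\le\delta_K\}\to1$.

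For any $\nu>0$, the central limit theorem gives $\Pr\{\|x'\|^2\ge\nu K,\ |\tilde s\cdot x'|\le\delta_K\}\to0$. By~\eqref{eq:transfer} the same holds with $s$. Thus the bounded variable $\|x'\|^2/K$ tends to zero in probability.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}

Let $\bar M$ be the expectation on the right of~\eqref{eq:bayes}. Let $s_1,\dots,s_N$ be the rows of $S$. They are mutually independent, so the numbers $J_n=I(s_n;a,s_1,\dots,s_{n-1})$ satisfy
\begin{equation}\label{eq:budget}
\sum_{n=1}^NJ_n=I(S;a)\le K\ln2 .
\end{equation}
Choose $\delta\in(0,1)$ such that $\beta'=\beta/(1-\delta)$ and $\gamma'=(1-\delta)\gamma$ are within $\epsilon$ of $\beta$ and $\gamma$. Put $n_0=\lceil(1-\delta)N\rceil$. Let $g_1,\dots,g_{n_0}$ be independent rows with i.i.d.\ $\mathcal N(0,1/N)$ entries, independent of $(a,S)$. For $0\le n\le n_0$, let $m_n(t)$ be the error in the experiment with rows
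\[
s_1,\dots,s_n,\ g_{n+1},\dots,g_{n_0}.
\]
Fix $\tau\in(0,1/3)$.

\emph{Step 1: all rows fresh.} We claim that, uniformly in $t\in[0,\tau]$,
\begin{equation}\label{eq:step1}
\frac1\tau\int_t^{t+\tau}m_0(r)\,dr\le\bar M+o(1).
\end{equation}
Let $m^{(k)}$ be the error with these rows when $a$ is uniform on the patterns of weight $k$. By permutation invariance, the optimal estimator for that law has the same error, averaged over the rows, on each such pattern. Since $|a|$ is observed, $m_0\le\EE\,m^{(|a|)}$. Also $m^{(0)}=0$. It therefore suffices to bound the average of $m^{(k)}$ over $[t,t+\tau]$ by $M_\epsilon(k/K)+o(1)$, uniformly in $k$ and $t$. By compactness we may assume $k/K\to\alpha$.

Couple $b$ with an i.i.d.\ ternary vector $b'$ of activity rate $\alpha$, using nested active sets and the same signs. They differ in $o(K)$ coordinates on average, so $H(b-b')=o(K)$. In any linear Gaussian channel, the mutual informations for the inputs $b$ and $b'$ differ by at most $H(b-b')$. Indeed, given $b-b'$, the outputs are translates of each other.

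Now $\frac K2\int_t^{t+\tau}m^{(k)}$ is a difference of two such mutual informations. Up to $o(K)$, it equals the same integral for the input $b'$, with $|a|$ not revealed. The error for $b'$ can only increase if we also discard $u$. By Theorem~\ref{thm:known} and the remark after it, that error is at most
\[
M(\alpha,\beta',\gamma')+o(1)\le M_\epsilon(k/K)+o(1).
\]
This proves~\eqref{eq:step1}.

\emph{Step 2: replacing the rows.} Consider the experiment with rows $s_1,\dots,s_{n-1},g_{n+1},\dots,g_{n_0}$. Here $g_n$ gives a fresh chip, and $s_n$ gives a new chip with $J=J_n$. By~\eqref{eq:area},
\begin{align*}
\Gamma(n,t)&\triangleq\frac K2\int_t^{t+\tau}\big(m_n(r)-m_{n-1}(r)\big)\,dr\\
&=I(\D_{t+\tau};g_n,y_{g_n}\mid\D_t)-I(\D_{t+\tau};s_n,y_{s_n}\mid\D_t).
\end{align*}
In particular $\Gamma\le\frac12\ln(1+\gamma K/N)$.

Draw $(n,t)$ uniformly from $\{1,\dots,n_0\}\times[0,\tau]$. By~\eqref{eq:budget}, $J_n$ has bounded mean. By Lemma~\ref{lem:diffuse}, the means of $\Delta(t)$ and $\Delta(t+\tau)$ tend to zero. Hence $\max(\Gamma,0)\to0$ in probability. Otherwise Markov's inequality would give a deterministic sequence of pairs $(n,t)$ that contradicts Lemma~\ref{lem:chip}. By boundedness, the convergence also holds in mean.

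Summing over $n$ gives
\[
\frac1\tau\int_0^\tau\int_t^{t+\tau}\big(m_{n_0}(r)-m_0(r)\big)\,dr\,dt\le o(1).
\]
Together with~\eqref{eq:step1} and the monotonicity of $m_{n_0}$, this yields
\begin{equation}\label{eq:step2}
m_{n_0}(2\tau)\le\bar M+o(1).
\end{equation}
This holds for every fixed $\tau$. It therefore holds for some sequence $\tau=\tau_K\to0$, and we may take $\tau_K\ge K^{-1/24}$.

\emph{Step 3: removing the side information.} For $n_0\le n<N$, consider the experiment with rows $s_1,\dots,s_n$, whose observations we mark by $(n)$, and the new chip given by $s_{n+1}$. The chain rule and data processing give
\[
\sum_{n=n_0}^{N-1}I\big(\D_t^{(n)};s_{n+1},y_{n+1}\mid\D_-^{(n)}\big)\le I\big(|a|,(u_r)_{r\le t};b\big)\le\ln(K+1)+\frac{Kt}2 .
\]
Draw $n$ uniformly from this range and $t$ uniformly from $[2\tau_K,3\tau_K]$. The mean of the information term tends to zero. The mean of $\Delta(t)$ is at most $CK^{-1/12}/\tau_K\to0$, and that of $J_{n+1}$ is at most $C/\delta$. By Markov's inequality, some deterministic sequence $(n,t)$ satisfies all the hypotheses of Lemma~\ref{lem:remove}. For this sequence,
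\begin{align*}
\EE\|b-\EE[b\mid y,S]\|^2&\le\EE\|b-\EE[b\mid\D_-^{(n)}]\|^2\\
&=\EE\|b-\EE[b\mid\D_t^{(n)}]\|^2+o(K)\le Km_{n_0}(2\tau_K)+o(K).
\end{align*}
The theorem follows from~\eqref{eq:step2}.

\section{Proof of Theorem~\ref{thm:load}}\label{app:load}

\emph{Statement 1.} Write $q=\eta\gamma$. We have $\F(1)\le H_\alpha$ and
\[
2\beta\F(\eta)\ge\ln\gamma+2\beta\,\mathcal I(q,\alpha)-1-\ln q .
\]
Choose $c'<1$ with $cc'>1$. Choose $q_0>0$ such that $\mathcal I(q,\alpha)\ge c'\alpha q/2$ on $[0,q_0]$. For $q\le q_0$, the right-hand side above is at least
\[
\ln(c'\alpha\beta\gamma)=2\beta H_\alpha+\ln(cc').
\]
For $q_0\le q\le\beta^3$, it is at least $2\beta H_\alpha+2\beta\,\mathcal I(q_0,\alpha)-O(\ln\beta)$. For large $\beta$, every minimizer therefore has $q>\beta^3$.

The nearest-symbol decision gives $\MMSE(q,\alpha)\le4e^{-q/8}$. By~\eqref{eq:fp}, $1-\eta\le4\beta qe^{-q/8}$, which tends to zero as $\beta\to\infty$. Thus $M\le4e^{-\eta\gamma/8}<e^{-\gamma/9}$ for large $\beta$. Theorem~\ref{thm:main} gives $\limsup R_{\rm act}\le M$.

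\emph{A criterion for the lower bounds.} Consider any joint law of $(b,S)$. If some detector has mean-square error at most $\beta^{-2}$ per user, rounding gives an average symbol error probability of at most $4\beta^{-2}$. For large $\beta$, Fano's inequality then gives
\[
\frac1NH(b\mid y,S)\le\frac KN\big(h_2(4\beta^{-2})+4\beta^{-2}\ln2\big)=O\Big(\frac{\ln\beta}\beta\Big).
\]
So it suffices to find a law for which $\liminf_KH(b\mid y,S)/N$ stays bounded away from zero as $\beta\to\infty$. We use
\begin{equation}\label{eq:cap}
H(b\mid y,S)\ge H(b\mid S)-\frac N2\ln\Big(1+\frac\gamma N\,\EE\|Sb\|^2\Big).
\end{equation}

\emph{Statement 2.} For independent activity, \eqref{eq:cap} and~\eqref{eq:snr} give
\[
\liminf_K\frac2NH(b\mid y,S)\ge2\beta H_\alpha-\ln(1+ce^{2\beta H_\alpha}).
\]
This tends to $\ln(1/c)>0$ as $\beta\to\infty$. The pattern lies in $\mathcal P_\alpha$ with probability tending to one, so the bound also applies to $R_{\rm act}$.

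\emph{Statement 3.} Choose $\rho\in(0,1)$ with $\ln c<1-\rho$. Take $k=\lfloor\alpha K\rfloor$ active users uniformly at random, independently of $S$, and call their signatures $S_1,\dots,S_k$. We choose their signs one at a time so that the partial sums imitate a Brownian bridge. Biased signs of this kind are used for vector balancing in~\cite{ALS}.

Put $T=k/(1-\rho)$ and
\[
p_j=\sum_{i\le j}\sigma_iS_i,\qquad\xi_j=S_j\cdot p_{j-1},\qquad\kappa_j=\frac N{T-j+1}\le\frac N{\rho k}.
\]
Given $S$, the active set and the earlier signs, draw $\sigma_j$ with mean $-\tanh(\kappa_j\xi_j)$. Write $P_j=\EE\|p_j\|^2$. Since $S_j$ is independent of $p_{j-1}$,
\[
\EE\xi_j^2=\frac{P_{j-1}}N,\qquad\EE\xi_j^4\le\frac{3\,\EE\|p_{j-1}\|^4}{N^2},\qquad P_j=P_{j-1}+1-2\,\EE[\xi_j\tanh(\kappa_j\xi_j)] .
\]
The increment $\|p_j\|^2-\|p_{j-1}\|^2$ has mean at most one given $p_{j-1}$, so $P_j\le j$. Its second moment is at most $6+8k/N$. Hence $\EE\|p_j\|^4\le Ck^2$ with an absolute constant $C$. Using $x\tanh x\ge x^2-x^4/3$, we obtain
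\[
P_j\le\Big(1-\frac2{T-j+1}\Big)P_{j-1}+L,\qquad L=1+\frac C{\rho^3\alpha\beta},
\]
for large $K$. By induction, $P_j\le L\,j(T-j)/(T-1)$. In particular,
\[
\EE\|Sb\|^2=P_k\le L\rho k\,(1+o(1)).
\]

A sign with mean $\tanh x$ has entropy at least $\ln2-x^2/2$. The total entropy lost by biasing the signs is therefore at most
\[
\sum_{j=1}^k\frac{\kappa_j^2P_{j-1}}{2N}\le\frac{LN}2\sum_{j=1}^k\frac{j-1}{(T-1)(T-j+1)}=\frac{LN}2\Big(\ln\frac1\rho-1+\rho+o(1)\Big).
\]
Without the bias, $H(b\mid S)$ would be $KH_\alpha+o(K)$. Thus~\eqref{eq:cap} gives
\[
\liminf_K\frac2NH(b\mid y,S)\ge2\beta H_\alpha-L\Big(\ln\frac1\rho-1+\rho\Big)-\ln\big(1+L\rho c\,e^{2\beta H_\alpha}\big).
\]
As $\beta\to\infty$ we have $L\to1$, and the right-hand side tends to $1-\rho-\ln c>0$. The optimal error under this law is a lower bound on $R_{\rm dat}$, which completes the proof.

\end{document}
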